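# Finding the Well-Behaved Instrument: Identification of Treatment Effects when Versions of Treatment Are Unobserved

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a recorded treatment pools unobserved versions, instruments can move people between versions, and instrumental variable (IV) estimands can have the wrong sign. I ask whether the data reveal a combination of instruments that causes no such switching. I study a smooth additive random utility model with a known number $L$ of versions. There are $L$ continuous instruments, which shift utilities in unknown, linearly independent ways over an arbitrarily small region. Suppose that the versions' effects differ and that neither utilities nor marginal treatment effects contain an $L$-way interaction. Then, for generic distributions of unobserved costs, the first stage and one reduced form identify the combination. If each version's cost also predicts the gain from another version, they identify every version's marginal treatment effect over the region. Neither interaction restriction can be dropped. For linear utilities, effects that are polynomial in own cost, and unequal average effects, I give a constructive method that covers logit and probit choice.

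## 1 Introduction

A survey may record that someone attended college, entered training, or received care without recording which kind. An instrument that raises participation then does two things: it brings in new participants, and it rearranges existing participants across versions. Only the first appears in the first stage, while both appear in the reduced form.

Harris (2022) shows that the IV estimand is a positively weighted average of version effects if the instrument satisfies *uniform unordered monotonicity*, which rules out the rearrangement. His factor-augmented treatment effects model lets other instruments contribute to estimation. It assumes homogeneous effects, and the researcher must name an instrument that weights no version negatively. This paper asks whether the data can name that instrument, or construct one when every available instrument causes switching.

I work in Harris's discrete choice model, with a known number of versions and equally many continuous instruments. At each instrument value there is a *neutral direction*, which raises the utility of all versions equally. I show that the derivative of the reduced form in this direction is tied to the first stage by a differential equation. The distribution of unobserved costs does not appear in the equation.

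My main result is that the data generically determine this equation. I assume smoothness, that versions have different effects, and that utilities and marginal treatment effects have no interaction of the highest order. With two versions, the last condition is additive separability. The neutral direction is then identified from any open set of instrument values. If each version's cost also predicts the gain from some other version, the utilities and the separate marginal treatment effects are identified there too. No version is ever observed, and no instrument need be specific to a version.

Selection on gains thus helps identification. I show that without it, the separate effects on a binary outcome are not point identified. I also show that each interaction restriction is needed. Finally, for linear utilities and effects that are polynomial in own cost, I reduce the problem to a linear system and an eigendecomposition.

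With observed versions, Heckman, Urzua, and Vytlacil (2008), Lee and Salanié (2018), and Mountjoy (2022) identify marginal effects by differentiating with respect to instruments. With pooled versions, Tsao et al. (2026) and Nibbering, Oosterveen, and Silva (2026) give conditions for a causal reading of IV. The tests in the latter paper use data on the versions. Inequalities in the style of Kitagawa (2015), as in Andresen and Huber (2021) and Rose and Shem-Tov (2021), can reject an absence of switching but cannot confirm it. Hoshino and Yanagi (2021) identify marginal effects for latent groups using group-specific instruments and a parametric first stage, and Yoshikawa and Kawano (2026) recover latent versions in a mixture-of-experts model.

My argument starts from the symmetry of random utility demand (McFadden, 1981). The closest choice-theoretic results are those of Fosgerau and Ranjan (2017), who recover choice probabilities from pooled choices when utility shifts are observed, and Allen and Rehbeck (2019), who recover utility shifts when demand for each good is observed. Here neither is observed. Separability as a source of identification for marginal effects follows Brinch, Mogstad, and Wiswall (2017). The device of counting Taylor coefficients goes back to Hilbert (1902, Problem 13) and Ostrowski (1920).

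Section 2 sets out the model and the differential equation. Section 3 gives the nonparametric results. Section 4 gives the constructive method and an estimator. Section 5 concludes, and the appendix works through an example.

## 2 IV Estimands in a Choice Model with Unobserved Versions

### 2.1 Potential Outcomes and Choices

There are $L\ge2$ versions, and $L$ is known. The instrument vector $Z$ has a positive density on a bounded open box $\mathcal Z\subset\mathbb R^L$. Covariates and any further instruments are held fixed. At instrument value $z$, utilities are

$$D_0^*(z)=0,\qquad D_\ell^*(z)=\mu_\ell(z)-V_\ell,\quad \ell=1,\dots,L,$$

where $V$ is a vector of unobserved costs. The indicator $D_\ell(z)$ equals one if option $\ell$ has the highest utility. We observe only $Z$, the composite treatment $D=\sum_{\ell\ge1}D_\ell(Z)$, and the outcome $Y=\sum_{\ell\ge0}D_\ell(Z)Y(\ell)$.

Define the first stage, the reduced form, and the marginal treatment effects by

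$$P(z)=\mathbb E[D\mid Z=z],\qquad G(z)=\mathbb E[Y\mid Z=z],\qquad \tau_\ell(v)=\mathbb E[Y(\ell)-Y(0)\mid V=v].$$

Then $t_\ell(z)=\tau_\ell(\mu(z))$ is the effect of version $\ell$ on people who are indifferent among all options at $z$.

**Condition 1 (Independence and Exclusion).** *$Z$ is independent of $(V,Y(0),\dots,Y(L))$, and each $Y(\ell)$ is integrable.*

**Condition 2 (Relevance and Smoothness).** *$V$ has a continuous, positive density $f$ on $\mathbb R^L$. The functions $\mu$, $\tau$, $P$, and $G$ are infinitely differentiable, $\mu$ is bounded, and its Jacobian $J(z)$ is invertible on $\mathcal Z$.*

Invertibility requires that instruments act on the versions in linearly independent ways. The researcher need not know what those ways are.

### 2.2 Neutral Instrument Comparisons

Let $a_\ell(z)$ be column $\ell$ of $J(z)^{-1}$. Moving the instruments along $a_\ell$ raises the utility of version $\ell$ alone. Define

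$$e(z)=\sum_\ell a_\ell(z),\qquad b(z)=\sum_\ell t_\ell(z)a_\ell(z).$$

For a vector field $x$, write $\partial_x=x\cdot\nabla$, and abbreviate $\partial_{a_\ell}$ to $\partial_\ell$. In the local coordinates $m=\mu(z)$, we have $\partial_\ell=\partial/\partial m_\ell$ and $\partial_e=\partial_1+\dots+\partial_L$. I use the same symbols for functions of $m$.

A comparison $(z,z')$ satisfies uniform unordered monotonicity if $D_\ell(z)\ge D_\ell(z')$ almost surely for all $\ell\ge1$, or if all the reverse inequalities hold. This happens exactly when $\mu(z)-\mu(z')$ is a multiple of $\mathbf 1=(1,\dots,1)$. A common shift preserves everyone's ranking of versions, while a change in $\mu_\ell-\mu_k$ moves a positive mass between $\ell$ and $k$ because $f>0$.

I therefore call $e$ the neutral direction. For two points on an integral curve of $e$, the Wald ratio is a positively weighted average of version effects among new participants (Harris, 2022, Theorem 2). Knowing $e$ up to scale is enough to construct these comparisons.

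### 2.3 Linking the Reduced Form to the First Stage

Let $\Delta=(-1)^{L+1}\partial_1\cdots\partial_L$, and define the operator $\mathcal BP=\sum_\ell\partial_\ell(t_\ell\,\Delta P)$.

**Theorem 1.** *If Conditions 1–2 hold, then $\partial_\ell P>0$ for every $\ell$, and on $\mathcal Z$*

$$\Delta\partial_eG=\mathcal BP.\tag{1}$$

*If each $\tau_\ell(v)$ depends only on $v_\ell$, then*

$$\partial_eG=\partial_bP.\tag{2}$$

*Proof.* Let $w(x)=\max(0,x_1,\dots,x_L)$. Its weak derivative $d_\ell=\partial_\ell w$ is the indicator that $\ell$ is chosen when utilities are $x$. Put $d=\sum_\ell d_\ell=\partial_ew$. By Condition 1, $P=p\circ\mu$ and $G=g\circ\mu$, where

$$p=d*f,\qquad g=\mathbb E[Y(0)]+\sum_\ell d_\ell*(\tau_\ell f),$$

and $*$ denotes convolution. For integrable $h$, we have $(d*h)(m)=\int h-\int_{v>m}h(v)\,dv$, with the inequality taken coordinatewise. Hence, as distributions on $\mathbb R^L$,

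$$\partial_\ell(d*h)(m)=\int_{v_{-\ell}>m_{-\ell}}h(m_\ell,v_{-\ell})\,dv_{-\ell},\qquad \Delta(d*h)=h.\tag{3}$$

Weak derivatives commute, so $\partial_ed_\ell=\partial_\ell d$. It follows that

$$\partial_eg=\sum_\ell\partial_\ell\big(d*(\tau_\ell f)\big).$$

Applying $\Delta$ and using (3) gives $\Delta\partial_eg=\sum_\ell\partial_\ell(\tau_\ell f)$, where $f=\Delta p$. If $\tau_\ell$ depends only on $v_\ell$, it factors out of the integral in (3), so that

$$\partial_eg=\sum_\ell\tau_\ell(m_\ell)\,\partial_\ell p\quad\text{on }\mathbb R^L.\tag{4}$$

Since $\mu$ is a local diffeomorphism, $p$ and $g$ are smooth on $\mu(\mathcal Z)$. The identities therefore hold pointwise there, which gives (1) and (2). Finally, the integral in (3) with $h=f$ is locally bounded away from zero, so $\partial_\ell P>0$. ∎

With one version, (2) is the local IV formula of Heckman and Vytlacil (2005). With several, it is a restriction whose unknown coefficients are the objects we want.

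## 3 Nonparametric Identification

This section shows that two models generically cannot satisfy (1) with the same data unless they agree. Tildes denote the objects of a second model.

### 3.1 Limited Interactions and Generic First Stages

**Condition 3 (Limited Interactions).** *For every $\ell$,*

$$\text{(i)}\ \ \frac{\partial^L\mu_\ell}{\partial z_1\cdots\partial z_L}=0\ \text{ on }\mathcal Z,\qquad\text{(ii)}\ \ \frac{\partial^L\tau_\ell}{\partial v_1\cdots\partial v_L}=0\ \text{ on }\mu(\mathcal Z).$$

Condition 3 allows any sum of smooth functions that each omit one argument. With three versions, for instance, all pairwise interactions are unrestricted. It places no restriction on dependence among costs.

I need a bound on the number of solutions of a system

$$\mathcal A_1F+\mathcal A_2P=0,\qquad \mathcal A_3F+\mathcal A_4P=0,\tag{5}$$

where the $\mathcal A_i$ are linear differential operators of order at most $r$ with smooth coefficients. The *symbol* $\sigma_i(\xi)$ of $\mathcal A_i$ at $z$ is obtained by keeping the terms of order $r$, evaluating their coefficients at $z$, and replacing $\partial/\partial z_k$ by $\xi_k$. The *determinant* of the system is the polynomial $\sigma=\sigma_1\sigma_4-\sigma_2\sigma_3$.

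Let $\kappa_j=\binom{j+L-1}{L-1}$, with $\kappa_j=0$ for $j<0$. This is the number of monomials of degree $j$ in $L$ variables, and also the number of degree at most $j$ in $L-1$ variables.

**Lemma 1.** *Let $n\ge r$ and suppose $\sigma\not\equiv0$ at $z$. Let $S$ be the space of pairs of polynomials of degree at most $n$ for which both left sides of (5) have vanishing derivatives through order $n-r$ at $z$. Then $\dim S\le4r\kappa_n$.*

*Proof.* Put $z$ at the origin. Let $S_j$ consist of the pairs in $S$ with no terms of degree below $j$, and let $(F_j,P_j)$ be the degree-$j$ part of such a pair. The terms of degree $j-r$ in (5) give

$$\sigma_1(\nabla)F_j+\sigma_2(\nabla)P_j=0,\qquad\sigma_3(\nabla)F_j+\sigma_4(\nabla)P_j=0.$$

These equations hold trivially if $j<r$. Constant-coefficient operators commute, so $\sigma(\nabla)F_j=\sigma(\nabla)P_j=0$.

The operator $\sigma(\nabla)$ maps homogeneous polynomials of degree $j$ onto those of degree $j-2r$. Indeed, its adjoint under the inner product $\langle u,u'\rangle=(u(\nabla)u')(0)$ is multiplication by $\sigma$, which is injective. Thus $\dim(S_j/S_{j+1})\le2(\kappa_j-\kappa_{j-2r})$. Summing over $j\le n$ gives the bound. ∎

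Given two models, set $\alpha=\partial_{\tilde e}\mu_1$ and $\mathcal C=\mathcal B-\Delta\partial_b$. The terms of order $L+1$ in $\mathcal C$ cancel, so it has order at most $L$. I will use two systems, of orders $r=L+1$ and $r=L$:

$$\Delta\partial_eF=\mathcal BP,\qquad\tilde\Delta\partial_{\tilde e}F=\tilde{\mathcal B}P,\tag{6}$$

$$\Delta F=\mathcal CP,\qquad\tilde\Delta(\alpha F)=\tilde{\mathcal C}P.\tag{7}$$

**Lemma 2.** *Let $n=4L(L^2+L+1)$. There is a nonzero polynomial $\Phi$ in the partial derivatives of $P$ through order $n$, depending only on $L$, with the following property. Form (6) or (7) from any two models satisfying Conditions 1–3. If a smooth pair $(F,P)$ solves the system near $z$ and $\Phi[P](z)\neq0$, then the system's determinant at $z$ is the zero polynomial.*

*Proof.* List the derivatives through order $n+1$ of $\mu$ and $\tilde\mu$ at $z$, of $\tau$ at $\mu(z)$, and of $\tilde\tau$ at $\tilde\mu(z)$. By Condition 3, every derivative involving all $L$ arguments is zero. Each of the $4L$ scalar functions therefore has at most $L\kappa_{n+1}$ remaining entries. Collect them in a vector $\theta$ of length at most $4L^2\kappa_{n+1}$.

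Fix one of the two systems. By the chain rule, the derivatives of its coefficients through order $n-r$ at $z$ are polynomials in $\theta$, $1/\det J(z)$, and $1/\det\tilde J(z)$. These polynomials depend only on $L$.

Consider all triples consisting of a vector $\theta$ with invertible Jacobians and $\sigma\not\equiv0$, together with a pair in the corresponding space $S$. This set is semialgebraic, meaning that it is defined by finitely many polynomial equations and inequalities. I use three standard facts about such sets (Bochnak, Coste, and Roy, 1998, §§2.8 and 9.3):

- The dimension is at most that of the base plus the largest dimension of a fiber.
- Projections are semialgebraic and do not increase dimension.
- A set of less than full dimension lies in the zero set of a nonzero polynomial.

By Lemma 1, the projection of the triples onto their $P$ component has dimension at most

$$4L^2\kappa_{n+1}+4(L+1)\kappa_n\ \le\ \frac nL\,\kappa_{n+1}\ <\ \frac{n+1}L\,\kappa_{n+1}=\binom{n+L}{L}.$$

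The last number is the dimension of the space of polynomials of degree at most $n$. Some nonzero polynomial therefore vanishes on the projection. Let $\Phi$ be the product of these polynomials for the two systems.

If $(F,P)$ is a smooth solution, its Taylor polynomials of degree $n$ at $z$ belong to $S$. So $\sigma\not\equiv0$ implies $\Phi[P](z)=0$. ∎

**Condition 4 (Generic First Stage).** *$\Phi[P](z)\ne0$ on a dense subset of $\mathcal Z$.*

Condition 4 concerns only the distribution of $(D,Z)$. Theorem 3 below justifies its name.

### 3.2 Identification of the Neutral Direction and of Version Effects

**Theorem 2.** *Suppose a model satisfies Conditions 1–4, and that $t_1(z),\dots,t_L(z)$ are not all equal on a dense subset of $\mathcal Z$. Let a second model satisfy Conditions 1–3 and have the same $P$ and $G$.*

*(a) There is a positive function $\alpha$ with $\tilde e=\alpha e$ on $\mathcal Z$. The neutral direction is therefore identified.*

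*(b) Suppose also that, on a dense subset of $\mathcal Z$, for every $k$ there is an $\ell\ne k$ with $(\partial\tau_\ell/\partial v_k)(\mu(z))\neq0$. Then, after one relabeling of the versions,*

$$\tilde t_\ell=t_\ell\ \text{ for all }\ell,\qquad\tilde\mu=c\mu+c_0\quad\text{on }\mathcal Z,$$

*for constants $c>0$ and $c_0\in\mathbb R^L$.*

*Proof.* The sets on which the hypotheses hold are open and dense, so their intersection is dense. At a point of this intersection, define the linear forms $\zeta_\ell=a_\ell\cdot\xi$. They are linearly independent, and $\Delta$ has symbol $\delta=(-1)^{L+1}\prod_\ell\zeta_\ell$.

(a) By Theorem 1, $(G,P)$ solves (6). The operators $\Delta\partial_e$ and $\mathcal B$ have symbols $\delta\,(e\cdot\xi)$ and $\delta\,(b\cdot\xi)$. Applying Lemma 2 and canceling $\delta\tilde\delta$ gives the polynomial identity

$$(e\cdot\xi)(\tilde b\cdot\xi)=(\tilde e\cdot\xi)(b\cdot\xi).$$

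Because the $t_\ell$ are not all equal, $b$ is not a multiple of $e$. Unique factorization implies that $e\cdot\xi$ divides $\tilde e\cdot\xi$. Since $\partial_e\mu_1=1$, the ratio is $\alpha=\partial_{\tilde e}\mu_1$. Therefore

$$\tilde e=\alpha e,\qquad\tilde b=\alpha b.\tag{8}$$

These equalities extend to $\mathcal Z$ by continuity. Both $\partial_eP$ and $\partial_{\tilde e}P$ are positive, so $\alpha>0$.

(b) Let $H=\partial_eG-\partial_bP$. Equation (1) says that $\Delta H=\mathcal CP$. By (8), the corresponding function in the second model is $\alpha H$. Hence $(H,P)$ solves (7).

To find the symbol of $\mathcal C$, expand

$$\partial_\ell(\tau_\ell\Delta p)-\Delta(\tau_\ell\partial_\ell p)$$

by the product rule. The terms in which $\tau_\ell$ is undifferentiated cancel, as do the two terms $(\partial_\ell\tau_\ell)\Delta p$. The remaining terms of order $L$ are those in which a single derivative $\partial_k$, $k\neq\ell$, falls on $\tau_\ell$. The symbol is therefore $-\delta R$, where

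$$R(\xi)=\sum_k\frac{\sum_{\ell\ne k}(\partial_k\tau_\ell)\,\zeta_\ell}{\zeta_k}.$$

The determinant of (7) is $\delta\tilde\delta(\tilde R-\alpha R)$. Lemma 2 gives $\tilde R=\alpha R$ as rational functions of $\xi$.

By hypothesis, the $k$th numerator in $R$ is a nonzero combination of the forms other than $\zeta_k$. Thus $R$ has a pole along each hyperplane $\zeta_k=0$. The only possible poles of $\tilde R$ are the hyperplanes $\tilde\zeta_j=0$. Since the $a_k$ are linearly independent, there is a permutation $\pi$ with $\tilde a_{\pi(k)}=c_ka_k$ for some scalars $c_k$. The first equality in (8) forces $c_k=\alpha$ for all $k$.

It follows that the continuous matrix $\alpha\tilde JJ^{-1}$ is a permutation matrix on a dense set, and hence everywhere. It is constant because $\mathcal Z$ is connected. After relabeling, $\tilde a_k=\alpha a_k$ throughout $\mathcal Z$. The second equality in (8) now gives $\tilde t_k=t_k$.

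Finally, $\partial_k\tilde\mu_\ell=1\{k=\ell\}/\alpha$. For any $k$, choose $\ell\ne k$. Then

$$\partial_k(1/\alpha)=\partial_k\partial_\ell\tilde\mu_\ell=\partial_\ell\partial_k\tilde\mu_\ell=0.$$

So $\alpha$ is constant, and $\tilde\mu=\mu/\alpha+c_0$. ∎

The extra hypothesis in (b) holds, for example, if $\tau(v)=\lambda+Mv$ and every column of $M$ has a nonzero off-diagonal entry. In the college setting, a distaste for engineering must say something about the return to another major, holding other costs fixed. The conclusion also identifies $\partial_\ell P/\partial_eP$, the fraction of marginal entrants in the neutral direction who choose version $\ell$.

The next result shows that every model has arbitrarily small perturbations that satisfy Condition 4. Fix a smooth, compactly supported function $\chi$ that equals one on a neighborhood of the closure of $\mu(\mathcal Z)$.

**Theorem 3.** *Take any model satisfying Conditions 1–3. Keep $\mu$ and the distribution of potential outcomes given $V$, and replace $f$ by $f+\Delta(\chi\psi)$, where $\psi$ is a polynomial of degree at most $n$. For Lebesgue-almost every sufficiently small coefficient vector of $\psi$, the new model satisfies Conditions 1–4.*

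*Proof.* The perturbation is smooth, has compact support, and integrates to zero. For small $\psi$, the result is a positive density bounded by a multiple of $f$. It changes $g$ by a constant plus convolutions with smooth, compactly supported functions. Conditions 1–3 are therefore preserved.

By (3), the new first stage is $P+\psi\circ\mu$. Fix $z$. Since $J(z)$ is invertible, the map from $\psi$ to the degree-$n$ Taylor polynomial of this function at $z$ is an affine bijection. So $\Phi[P+\psi\circ\mu](z)\ne0$ for almost every $\psi$. By Fubini's theorem, for almost every $\psi$ this holds at almost every $z$. ∎

Condition 4 cannot simply be omitted from Theorem 2(b). If $L=2$ and $V$ is standard normal, adding $(v_2,-v_1)$ to $\tau$ adds $(-\partial_2f,\partial_1f)$ to $\tau f$. This leaves $G$ unchanged, because $\partial_2d_1=\partial_1d_2$. Section 4 covers normal costs under a different restriction on selection.

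### 3.3 Limits to Identification

Both halves of Condition 3 are needed for Theorem 2(a), and some selection on gains is needed for Theorem 2(b). The following constructions preserve the entire distribution of the data, and they apply whether or not Condition 4 holds.

**Theorem 4.** *Suppose Conditions 1–2 hold and outcomes are binary, with $\rho_\ell(v)=\Pr[Y(\ell)=1\mid V=v]\in(0,1)$. Suppose $f$ and each $\rho_\ell f$ are Schwartz functions. Then there are models satisfying Conditions 1–2, with the same distribution of $(Y,D,Z)$, as follows.*

*(a) In one, each $\tilde\mu_\ell$ is a constant multiple of $\mu_\ell$, and $\tilde e$ is nowhere parallel to $e$.*

*(b) If the $\rho_\ell$ are constant, then for any $z_0\in\mathcal Z$ there is one with the same constants in which $\tilde e(z_0)$ is not parallel to $e(z_0)$.*

*(c) If the $\rho_\ell$ are constant and the effects $\lambda_\ell=\rho_\ell-\rho_0$ are not all equal, then for every $\tilde\lambda$ near $\lambda$ there is one with constant effects $\tilde\lambda$ and with $\tilde\mu=A\mu$ for a constant matrix $A$.*

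*Proof.* For smooth, compactly supported $\varphi$, equation (3) gives $w*\Delta\partial_e\varphi=\Delta(d*\varphi)=\varphi$. Hence

$$d_\ell*\Delta\partial_e\varphi=\partial_\ell\varphi.\tag{9}$$

The distribution of $(Y,D)$ given $Z$ is determined by $P$, by $\Pr[Y=1,D=0\mid Z]$, and by $\Pr[Y=1,D=1\mid Z]=\gamma(\mu(Z))$, where $\gamma=\sum_{\ell\ge1}d_\ell*(\rho_\ell f)$.

(a) Let $K=\operatorname{diag}(1+\epsilon,1,\dots,1)$ with $\epsilon>0$, and set $\tilde\mu=K\mu$ and $\tilde V=KV$. Nobody's participation changes, so the first two probabilities are preserved. Let $\tilde f$ be the density of $\tilde V$, and let $\gamma_\epsilon$ be the function $\gamma$ of the rescaled model. Define

$$\varphi=\chi\cdot(\gamma\circ K^{-1}-\gamma_\epsilon),\qquad\eta=(-1)^{L+1}\partial_2\cdots\partial_L\partial_e\varphi.$$

Add $\eta/\tilde f$ to the conditional success probability of version 1. This adds $d_1*\eta=w*\Delta\partial_e\varphi=\varphi$ to $\gamma_\epsilon$. For small $\epsilon$, it therefore restores the third probability.

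As $\epsilon\to0$, the rescaled functions $\rho_\ell f$ converge in Schwartz space. Thus $\eta\to0$ uniformly, with support in a fixed compact set, and the modified probability stays in $(0,1)$. The new neutral direction $J^{-1}K^{-1}\mathbf 1$ is nowhere parallel to $J^{-1}\mathbf 1$.

(b) Let $W=w*f$. Then $s=\nabla W$ maps utilities to version shares. Its Jacobian is symmetric, with nonpositive off-diagonal entries and positive row sums $\partial_\ell p$. It is therefore positive definite, and $s$ is a diffeomorphism onto an open set.

Choose a smooth, compactly supported $\varphi$ equal to $(m_1-\mu_1(z_0))^2/2$ near $\mu(z_0)$. For small $\epsilon>0$, the function $\tilde f=f+\epsilon\Delta\partial_e\varphi$ is a positive density. By (9), its share map is $\tilde s=s+\epsilon\nabla\varphi$.

The map $\Psi=s^{-1}\circ\tilde s$ is well defined for small $\epsilon$. It equals the identity outside a compact set and is $C^1$-close to the identity, so it is a diffeomorphism. Set $\tilde\mu=\Psi^{-1}\circ\mu$. Every version has the same share at every $z$ in both models, so the data are unchanged.

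We have $\tilde\mu(z_0)=\mu(z_0)$. At $z_0$, the derivative of the common share vector is $\nabla p$ along $e$ and $\nabla p+\epsilon(1,0,\dots,0)$ along $\tilde e$. These are not parallel, because $\partial_2p>0$.

(c) Choose $y$ with $y^\top\mathbf 1=0$ and $y^\top\lambda=1$, and set $A=I+(\tilde\lambda-\lambda)y^\top$. Then $A\mathbf 1=\mathbf 1$ and $A\lambda=\tilde\lambda$. Keep $\rho_0$, write $\rho=(\rho_1,\dots,\rho_L)$, and define

$$\tilde\mu=A\mu,\qquad\tilde\rho=A\rho,\qquad\tilde f=f+\Delta\partial_e\big[\chi\cdot(W\circ A^{-1}-W)\big].$$

For $\tilde\lambda$ near $\lambda$, these define a valid model. By (9), $\tilde s(\tilde\mu(z))=A^{-\top}s(\mu(z))$. Hence $\mathbf 1^\top\tilde s=\mathbf 1^\top s$ and $\tilde\rho^\top\tilde s=\rho^\top s$ at every $z$, so the data are unchanged. ∎

Part (a) preserves Condition 3(i), part (b) preserves Condition 3(ii), and part (c) preserves both. The inversion in (b) is that of Hotz and Miller (1993). The transformation in (c) is the factor rotation discussed by Harris (2022), and is related to the mixture indeterminacy in Henry, Kitamura, and Salanié (2014). What (c) adds is that utility maximization does not remove the rotation on a bounded support.

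## 4 Linear Utilities with Selection on Own Gains

Theorem 2 uses derivatives of very high order and does not supply an estimator. This section treats a smaller model in which first derivatives suffice and Condition 4 is not needed.

### 4.1 Constructive Identification

**Condition 5 (Linear Utilities and Own-Cost Selection).** *$\mu(z)=\Gamma z$ for an unknown matrix $\Gamma$. Each $\tau_\ell(v)$ is a polynomial in $v_\ell$ alone, of degree at most a known $q$.*

Intercepts are absorbed into $V$. The case $q=0$ includes homogeneous effects. The case $q=1$ includes Roy models in which the utility of each version is affine in its expected gain.

Let $\mathcal N$ be the vector space of pairs $(x,\beta)$, with $x\in\mathbb R^L$ and $\beta$ a polynomial vector field of degree at most $q$, that satisfy

$$x\cdot\nabla G(z)=\beta(z)\cdot\nabla P(z)\quad\text{on }\mathcal Z.\tag{10}$$

This space is observable. By (2), it contains $(e,b)$.

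**Theorem 5.** *Maintain Conditions 1, 2, and 5.*

*(a) If $\dim\mathcal N=1$, the neutral direction is identified. If also no two of the curves $\tau_\ell$ are straight lines with the same slope, then $t_1,\dots,t_L$ are identified up to relabeling, and $\Gamma$ is identified up to relabeling and positive scale.*

*(b) The equality $\dim\mathcal N=1$ holds whenever $m\mapsto\Pr[V>m]$ is real analytic on $\mathbb R^L$, $\mathbb E\|V\|^q<\infty$, and $\mathbb E[Y(1)],\dots,\mathbb E[Y(L)]$ are not all equal.*

*Proof.* (a) Take a nonzero $(x,\beta)\in\mathcal N$, signed so that $x\cdot\nabla P>0$. It is a positive multiple of $(e,b)$ in every model that fits the data. The Jacobian of $b$ is

$$\Gamma^{-1}\operatorname{diag}\big(\tau_1'(\mu_1(z)),\dots,\tau_L'(\mu_L(z))\big)\Gamma.$$

Under the additional hypothesis, each difference of diagonal entries is a nonzero polynomial in $z$. The eigenvalues are therefore distinct at some point. There, the left eigenvectors $y_\ell$ of the Jacobian of $\beta$ are the rows of $\Gamma$, up to order and scale. The equation $\Gamma e=\mathbf 1$ fixes their relative scales. Since $\Gamma b=(t_1,\dots,t_L)$,

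$$t_\ell(z)=\frac{y_\ell^\top\beta(z)}{y_\ell^\top x}\quad\text{for all }z\in\mathcal Z.\tag{11}$$

(b) Work in the coordinates $m=\Gamma z$, so that $e=\mathbf 1$, and take $(x,\beta)\in\mathcal N$.

*Step 1: $x$ is a multiple of $\mathbf 1$.* Define the distribution $T=\partial_xg-\beta\cdot\nabla p$ on $\mathbb R^L$. By (4),

$$\partial_eT=\partial_x\Big(\sum_\ell\tau_\ell\partial_\ell p\Big)-\partial_e(\beta\cdot\nabla p).$$

This function is analytic and vanishes on an open set, so it vanishes everywhere. Thus $T(\cdot+u\mathbf 1)$ does not depend on $u$.

The moment condition implies that $p(m+u\mathbf 1)=o(|u|^{-q})$ as $u\to-\infty$ and $1-p(m+u\mathbf 1)=o(u^{-q})$ as $u\to\infty$, uniformly for $m$ in compact sets. Integration by parts against a test function then shows that $(\beta\cdot\nabla p)(\cdot+u\mathbf 1)$ tends to zero in both limits.

By dominated convergence, $g(m+u\mathbf 1)$ converges boundedly to $\mathbb E[Y(0)]$ in the first limit. In the second, it converges boundedly to the continuous function

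$$g_\infty(m)=\mathbb E\Big[Y\Big(\arg\max_{\ell\ge1}(m_\ell-V_\ell)\Big)\Big].$$

Equating the two limits of $T(\cdot+u\mathbf 1)$ gives $\partial_xg_\infty=0$. Hence $g_\infty(m+ux)=g_\infty(m)$ for all $m$ and $u$.

Suppose $x_\ell\ne x_k$. Send all other coordinates of $m$ to $-\infty$, and then let $u\to\pm\infty$. This gives $\mathbb E[Y(\ell)]=\mathbb E[Y(k)]$. If $x$ is not a multiple of $\mathbf 1$, any two of its coordinates either differ from each other or both differ from a third. All the means would then be equal, a contradiction.

*Step 2: $x$ determines $\beta$.* Subtracting a multiple of $(e,b)$, we may assume $x=0$. By analyticity, $\beta\cdot\nabla p=0$ on $\mathbb R^L$. Fix $\ell$ and $m$, and let $m(u)$ subtract $u\ge0$ from every coordinate of $m$ except the $\ell$th. By (3),

$$\partial_\ell p(m(u))\ge\partial_\ell p(m)>0.$$

For $k\ne\ell$, increments of $p$ in $m_k$ are bounded by those of the distribution function of $V_k$. So $0\le\partial_kp(m(u))\le f_k(m_k-u)$ for almost every $u$, where $f_k$ is the marginal density. Consequently, for some constant $C$,

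$$\int_0^\infty|\beta_\ell(m(u))|\,du\le C\sum_{k\ne\ell}\int_0^\infty(1+u)^qf_k(m_k-u)\,du<\infty.$$

A polynomial that is integrable on a half-line is zero. Thus $\beta_\ell(m)=0$ for every $\ell$ and $m$. ∎

The distributional requirements in (b) hold for multinomial logit and for probit with any nonsingular covariance matrix. They serve only to verify the observable rank condition in (a), and competing models need not satisfy them. Recovering latent components from eigenvectors parallels Hu (2008).

The information comes from curvature. If $P$ and $G$ were both linear, as in a linear probability model, then (10) with $q=0$ would be one equation in $2L$ unknowns.

### 4.2 Estimation

Suppose the instruments are randomized with a known, continuous, positive density $\nu$, and that $\mathbb E[Y^2]<\infty$. Multiply (10) by a smooth function $h$ with compact support in $\mathcal Z$ and integrate by parts. This gives

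$$\mathbb E\left[\frac{Y\,x\cdot\nabla h(Z)-D\operatorname{div}(h\beta)(Z)}{\nu(Z)}\right]=0.\tag{12}$$

Requiring (12) for all $h$ is equivalent to (10). Since $(x,\beta)$ is finite-dimensional, some finite collection of functions $h$ already has solution space $\mathcal N$. To fix the scale, take a nonzero $h_0\ge0$ of the same kind and impose

$$-\mathbb E\left[\frac{D\,x\cdot\nabla h_0(Z)}{\nu(Z)}\right]=1.\tag{13}$$

The left side is $\int h_0\,\partial_xP$, which is positive at $x=e$.

If $\dim\mathcal N=1$, that finite collection and (13) form a linear moment system with a unique solution and finite variances. In a random sample of size $N$, GMM with a fixed positive definite weighting matrix is then $\sqrt N$-consistent and asymptotically normal (Hansen, 1982). The delta method gives the same conclusion for (11) when the eigenvalues are distinct. Neither $f$ nor any derivative of a regression function has to be estimated.

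### 4.3 Testing a Candidate Instrument

When $\dim\mathcal N=1$, variation in instrument $k$ alone satisfies uniform unordered monotonicity if and only if $x_j=0$ for every $j\neq k$. Within this model, the condition is therefore a linear hypothesis on identified parameters. The usual Wald test applies whenever the asymptotic covariance matrix of those coordinates is nonsingular.

## 5 Conclusion

Whether an instrument moves people between unobserved versions need not be settled by assumption. In a smooth additive choice model with limited interactions, distinct version effects, and a generic first stage, the data identify the instrument movements that cause no switching. When costs also predict gains across versions, the data identify each version's marginal effect over the range of the instruments.

The results require a known number of versions, equally many continuous instruments, and utility shifts that are common across people. They concern marginal effects within the observed range, and not population average effects. The estimator covers the model of Section 4 with a known instrument density. Estimation in the nonparametric model, and identification with more versions than instruments, remain open.

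## Appendix A: An Example with Two Misleading Instruments

Let choices be standard multinomial logit with $\mu_1=3z_1+z_2$ and $\mu_2=z_1$. Let the two versions have constant effects $1$ and $8$. Both instruments encourage treatment for everyone, and both favor the low-return version. At $z=0$,

$$\nabla P=\frac19\begin{pmatrix}4\\1\end{pmatrix},\quad\nabla G=\frac19\begin{pmatrix}-3\\-6\end{pmatrix},\quad\nabla^2P=\frac1{27}\begin{pmatrix}-2&1\\1&1\end{pmatrix},\quad\nabla^2G=\frac1{27}\begin{pmatrix}-93&-27\\-27&-6\end{pmatrix}.$$

The local IV estimands are $-3/4$ and $-6$, although every treatment effect is positive.

A researcher who knows only these derivatives can impose (10) with $q=0$, together with its gradient:

$$-3x_1-6x_2=4\beta_1+\beta_2,\qquad-93x_1-27x_2=-2\beta_1+\beta_2,\qquad-27x_1-6x_2=\beta_1+\beta_2.$$

Up to scale, the only solution is $x=(1,-2)$ and $\beta=(8,-23)$. Raising the first instrument while lowering the second twice as much is therefore neutral. The local IV estimand in that direction is

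$$\frac{x\cdot\nabla G}{x\cdot\nabla P}=4.5,$$

the average effect among marginal entrants. It lies outside the range of the two original estimands, so no convex combination of them recovers it.

Now introduce selection on gains, with $\tau_1=1-v_1$ and $\tau_2=8-2v_2$. By Theorem 5(b), the solutions of (10) with $q=1$ are the multiples of

$$x=(1,-2),\qquad\beta(z)=(8-2z_1,\ -23+3z_1-z_2).$$

The Jacobian of $\beta$ has left eigenvectors $(3,1)$ and $(1,0)$, which are the utility coefficients of the two versions. Formula (11) then returns their separate effects, $t_1(z)=1-3z_1-z_2$ and $t_2(z)=8-2z_1$.
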